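\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}} \newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}} \newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}} \newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}} \newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}} \newcommand{\one}{\mathbf{1}}
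\newcommand{\bth}{\boldsymbol{\theta}}

\title{On the hardness threshold of the constrained\\
$L_1-\tau L_2$ minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference of the $L_1$ and $L_2$ norms is a widely used penalty in sparse reconstruction. Ouyang and Yates showed that minimizing $\norm{\bx}_1-\tau\norm{\bx}_2$ subject to linear equations is NP-hard for $0<\tau<\sqrt2$. We determine how far this range extends: with $n$ variables, the threshold is $\tau=\sqrt{2n/\pi}$. Let $\tau=c\sqrt n$ for a fixed rational $c>0$. If $c<\sqrt{2/\pi}$, the problem is strongly NP-hard, even on instances that have an optimal solution. The same is true for every fixed $\tau>0$. If $c>\sqrt{2/\pi}$, a polynomial-time algorithm finds an optimal solution or reports infeasibility or unboundedness. At the threshold, and up to $n^{1/2-\delta}$ above it for any fixed $\delta>0$, the problem is NP-hard under randomized reductions. Our algorithm uses one Gaussian elimination and $O(n^{D(c)}\log n)$ further arithmetic operations, where $D(c)$ is an explicit integer within $1$ of $4/(\pi^2c^4-4)$. Under the strong exponential time hypothesis, this exponent is optimal for every rational $c>\sqrt{2/\pi}$.
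\end{abstract}

\section{Introduction}

Finding a sparsest solution of a linear system is the basic task of compressed sensing, and it is NP-hard \cite{Nat}. In practice, the number of nonzero entries is replaced by a continuous penalty. The $L_1$ norm gives a linear program. Nonconvex penalties follow the original objective more closely, but many of them lead to strongly NP-hard problems \cite{CGWY,CYW,TZZ}. The $L_1-L_2$ penalty \cite{ELX,YLHX} and its weighted version \cite{LY} give the problem
\begin{equation}\label{CP}\tag{CP}
\begin{split}
\min_{\bx\in\R^n}\ & f_\tau(\bx):=\norm{\bx}_1-\tau\norm{\bx}_2\\
\text{subject to }\ & \bA\bx=\bb,
\end{split}
\end{equation}
where $\bA$ and $\bb$ are rational and $\tau>0$. As in linear programming, to \emph{solve} \eqref{CP} is to return an optimal solution or to report correctly that the problem is infeasible or unbounded below. One of these three outcomes always applies (Lemma \ref{lem:lines}).

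The complexity of \eqref{CP} was first studied by Ouyang and Yates \cite{OY}. By a reduction from the partition problem, they proved that it is NP-hard for every $\tau\in(0,\sqrt2)$. With the extra constraint $\bx\ge\mathbf 0$, they obtained NP-hardness for every $\tau>0$. It is natural to ask whether the restriction on $\tau$ in the first result is needed. Their instances cannot remove it. These are built from equations $u_i+v_i=1$, along which the objective is unbounded below once $\tau>\sqrt2$. Even with the partition equation added, the null space contains a nonzero vector with at most four nonzero entries, so the instances are unbounded for $\tau>2$. On the other hand, some restriction is necessary. If $\tau>\sqrt n$, then $f_\tau$ is negative at every nonzero vector, and every instance with two feasible points is unbounded. Hardness must therefore end somewhere between $\sqrt2$ and $\sqrt n$.

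Two other lines of work are close to this question. The first concerns the smallest value of $\norm{\bx}_1/\norm{\bx}_2$ on a subspace, which for the null space of $\bA$ is the largest $\tau$ at which a feasible instance of \eqref{CP} is bounded. Subspaces on which this ratio is large have been studied since the 1970s; see \cite{FLM,Ind,IS}. The ratio cannot stay much above $\sqrt{2n/\pi}$ on a subspace of large dimension; see Szarek and Wolff \cite{SW}. Tao, Zhang and Zhao \cite{TZZ} proved strong NP-hardness of $L_1/L_2$ minimization. Bhattiprolu \cite{Bha} recently showed that the smallest ratio on a subspace cannot be approximated in polynomial time within $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasipolynomial-time algorithms. The second line concerns maximizing the Euclidean norm over a polytope, which is NP-hard \cite{BGKL} and W[1]-hard when parameterized by the dimension \cite{KKW}. None of these results locates the values of $\tau$ for which \eqref{CP} is hard, and we know of no earlier work that does.

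\subsection{Our Contributions}

We show that the complexity of \eqref{CP} changes at $\tau=\sqrt{2n/\pi}$, and we describe it on both sides of this value. For $\bth$ uniform on the unit sphere of $\R^d$, let
\begin{equation}\label{eq:gamma}
\gamma_d:=\sqrt d\;\E|\theta_1|=\frac{\sqrt d\;\Gamma(d/2)}{\sqrt\pi\;\Gamma((d+1)/2)},
\qquad \gamma_\infty:=\sqrt{2/\pi}\approx0.7979 .
\end{equation}
The numbers $\gamma_d$ decrease to $\gamma_\infty$. For $c>\gamma_\infty$ we define
\[
D(c):=\min\{d\ge1 : \gamma_{d+1}\le c\}.
\]
Our results are as follows.
\begin{enumerate}
\item For $\tau=c\sqrt n$ with fixed rational $c>\gamma_\infty$, problem \eqref{CP} is solvable in polynomial time, by one Gaussian elimination and $O(n^{D(c)}\log n)$ further arithmetic operations (Theorem \ref{thm:alg}).
\item For $0<\tau\le c\sqrt n$ with fixed $c<\gamma_\infty$, it is strongly NP-hard, even on instances that have an optimal solution. The same instances serve for all these $\tau$. For $0<\tau\le(\gamma_\infty+n^{-\delta})\sqrt n$ with fixed $\delta>0$, it is NP-hard under randomized reductions (Theorem \ref{thm:hard}).
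\item Under the strong exponential time hypothesis (SETH), the exponent $D(c)$ cannot be lowered for any rational $c>\gamma_\infty$. Under the same hypothesis, the standard problem with $\tau=1$ and a null space of fixed dimension $d\ge2$ cannot be solved in time $O(n^{d-\delta})$ for any $\delta>0$ (Theorem \ref{thm:seth}).
\end{enumerate}
Thus, under SETH, the optimal exponent is a step function of $c$ whose jumps accumulate at $\gamma_\infty$. Its first steps are
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
c & \bigl[\tfrac{2\sqrt2}{\pi},\infty\bigr)
  & \bigl[\tfrac{\sqrt3}{2},\tfrac{2\sqrt2}{\pi}\bigr)
  & \bigl[\tfrac{8}{3\pi},\tfrac{\sqrt3}{2}\bigr)
  & \bigl[\tfrac{3\sqrt5}{8},\tfrac{8}{3\pi}\bigr)\\ \hline
D(c)&1&2&3&4
\end{array}
\]

The algorithm is simple. Above the threshold, a known averaging bound forces every bounded feasible instance to have a null space of small dimension, and vertex enumeration then applies. The main work lies in the matching lower bounds. We attach to a combinatorial instance a large block of variables taken from an almost Euclidean subspace. The block keeps the objective bounded for very large $\tau$, but it is shifted so that its $L_1$ norm is constant on the region that encodes the instance.

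\subsection{Notation}

Vectors and matrices are set in bold. We write $[n]=\{1,\dots,n\}$, $\bI_n$ for the identity matrix, $\one_n$ for the all-ones vector, and $\norm{\cdot}_F$ for the Frobenius norm. The \emph{nullity} of an instance is the dimension of the null space of $\bA$. An instance of nullity $d$ is in \emph{reduced form} if $\bA=[\,\bB\ \ \bI_{n-d}\,]$; it is then specified by $\bB$ and $\bb$. Strong NP-hardness means NP-hardness on instances whose entries are integers of magnitude polynomial in $n$.

\section{Polynomial-Time Solvability above the Threshold}\label{sec:alg}

In this section, we solve \eqref{CP} for $\tau=c\sqrt n$ with $c>\gamma_\infty$. We begin with some estimates of the constants in \eqref{eq:gamma}.

\begin{lemma}\label{lem:gamma}
The sequence $\gamma_d$ decreases strictly from $\gamma_1=1$ to $\gamma_\infty$, and for all $d\ge1$,
\[
\gamma_d>\gamma_\infty+\frac1{7d},\qquad \gamma_{d+1}<\gamma_\infty+\frac1{5d}.
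\]
Moreover, $|D(c)-4/(\pi^2c^4-4)|<1$ for every $c>\gamma_\infty$.
\end{lemma}

\begin{proof}
Stirling's formula gives $\gamma_d\to\gamma_\infty$. The identity $\Gamma(t+1)=t\Gamma(t)$ gives
\[
\frac{\gamma_{d+2}}{\gamma_d}=\sqrt{1-(d+1)^{-2}},\qquad
\gamma_d\gamma_{d+1}=\gamma_\infty^2\sqrt{1+1/d}.
\]
By the first relation, $\gamma_d=\gamma_\infty\prod_{j\ge0}\bigl(1-(d+1+2j)^{-2}\bigr)^{-1/2}$, which is strictly decreasing in $d$. The second relation then yields
\begin{equation}\label{eq:sandwich}
\gamma_{d+1}<\gamma_\infty(1+1/d)^{1/4}<\gamma_d .
\end{equation}
The two estimates follow because $1+0.18t\le(1+t)^{1/4}\le1+t/4$ on $[0,1]$. Finally, let $D=D(c)$ and $t=(c/\gamma_\infty)^4-1=(\pi^2c^4-4)/4$. From $c\ge\gamma_{D+1}$ and \eqref{eq:sandwich} we get $1/t<D+1$. If $D\ge2$, then $c<\gamma_D$ gives $1/t>D-1$, and this inequality is trivial for $D=1$.
\end{proof}

The next proposition is the averaging bound mentioned in the introduction. Bounds of this kind are known (see \cite{SW}); we include the short proof because we need the exact constant and the strict inequality.

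\begin{proposition}\label{prop:avg}
Let $d\ge2$. Every subspace of $\R^n$ of dimension at least $d$ contains a vector $\bh$ with $\norm{\bh}_1<\gamma_d\sqrt n\,\norm{\bh}_2$.
\end{proposition}

\begin{proof}
Let $\bF\in\R^{n\times d}$ have orthonormal columns in the subspace, and let $\rho_i$ be the Euclidean norm of its $i$-th row, so that $\sum_i\rho_i^2=d$. By rotation invariance and the Cauchy--Schwarz inequality,
\[
\E\norm{\bF\bth}_1=\frac{\gamma_d}{\sqrt d}\sum_{i=1}^n\rho_i\le\gamma_d\sqrt n .
\]
The continuous function $\norm{\bF\bth}_1$ is not constant on the sphere, since otherwise the Euclidean ball of $\R^d$ would be a polytope. Hence it is strictly below its mean at some $\bth$, and we take $\bh=\bF\bth$.
\end{proof}

We now turn to instances of small nullity. Write the feasible set as $X=\{\bx_0+\bJ\bz:\bz\in\R^d\}$, where $\bJ\in\R^{n\times d}$ has rank $d\ge1$. A \emph{basic line} is a set $\{\bx\in X: x_i=0\text{ for }i\in I\}$, where $I$ indexes $d-1$ linearly independent rows of $\bJ$. A \emph{breakpoint} of a basic line is a point on it at which some coordinate that is not constant along the line vanishes.

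\begin{lemma}\label{lem:lines}
If $f_\tau(\bh)<0$ for some $\bh$ in the null space of $\bA$, then $f_\tau$ is unbounded below on $X$. If $f_\tau(\bh)\ge0$ for the direction $\bh$ of every basic line, then $f_\tau$ attains its minimum over $X$ at a breakpoint of a basic line.
\end{lemma}

\begin{proof}
The first claim holds because $f_\tau(\bx_0+t\bh)/t\to f_\tau(\bh)$ as $t\to\infty$. For the second, let $\bx\in X$ lie in the closed orthant $O$. The polyhedron $X\cap O$ is pointed, so $\bx=\sum_j\lambda_j\by_j+\sum_l\bh_l$, where the first sum is a convex combination of its vertices and the $\bh_l$ lie on extreme rays of its recession cone \cite[Chapter 8]{Sch}. A vertex has $d$ linearly independent active constraints, so each $\by_j$ is a breakpoint. An extreme ray has $d-1$, so each $\bh_l$ is parallel to a basic line. On $O$ the function $f_\tau$ is concave and positively homogeneous, hence superadditive. Therefore
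\[
f_\tau(\bx)\ge\sum_j\lambda_jf_\tau(\by_j)+\sum_lf_\tau(\bh_l)\ge\min_jf_\tau(\by_j).
\]
There are finitely many breakpoints, so the best one is optimal.
\end{proof}

Combining these facts gives the algorithm.

\begin{theorem}\label{thm:alg}
Fix a rational $c>\gamma_\infty$. Problem \eqref{CP} with $\tau=c\sqrt n$ can be solved by one Gaussian elimination and $O(n^{D(c)}\log n)$ further arithmetic operations on numbers of polynomial length. More generally, given rationals $\tau^2$ and $\eta>0$ with $\tau\ge(\gamma_\infty+\eta)\sqrt n$, it can be solved in time $n^{\lceil1/(5\eta)\rceil}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Gaussian elimination decides feasibility and finds $\bx_0$, $\bJ$ and the nullity $d$. If $d=0$, we return $\bx_0$. If $d>D(c)$, then Proposition \ref{prop:avg}, applied in dimension $D(c)+1$, gives a null vector with $f_\tau(\bh)<0$, and we report unboundedness.

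Otherwise, we run through the at most $n^{d-1}$ basic lines $\{\by+t\bh\}$. If $f_\tau(\bh)<0$ for one of them, we report unboundedness. If not, we return the best breakpoint, which is optimal by Lemma \ref{lem:lines}. To process a line, sort the values $t=-y_i/h_i$ with $h_i\ne0$. Between consecutive values, $\norm{\by+t\bh}_1$ is affine in $t$, with coefficients that are signed sums of entries of $\by$ and $\bh$. These coefficients are updated in $O(1)$ operations for each index $i$. Also, $\norm{\by+t\bh}_2^2$ is a single quadratic in $t$. Each objective value has the form $\alpha-\sqrt{\beta}$ with $\alpha,\beta$ rational, and two such numbers can be compared exactly by checking signs and squaring twice. A line thus costs $O(d^3+nd+n\log n)$ operations, and all numbers have polynomial length by Cramer's rule.

For the last claim, use $\lceil1/(5\eta)\rceil$ in place of $D(c)$. This is valid because $\gamma_{\lceil1/(5\eta)\rceil+1}<\gamma_\infty+\eta$ by Lemma \ref{lem:gamma}.
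\end{proof}

\section{NP-Hardness up to the Threshold}\label{sec:hard}

In this section, we prove that the constant $\gamma_\infty$ in Theorem \ref{thm:alg} cannot be lowered unless $\mathrm P=\mathrm{NP}$. We first construct subspaces that nearly attain the bound of Proposition \ref{prop:avg}. We then attach them to an arbitrary system of affine forms, and finally choose the forms to encode a Boolean formula.

\subsection{Almost Euclidean integer frames}

We call $\bG\in\Z^{N\times d}$ a \emph{$\gamma$-frame} if, for some positive integer $\sigma$,
\[
\bG^\top\bG=\sigma\bI_d
\qquad\text{and}\qquad
\norm{\bG\bz}_1\ge\gamma\sqrt N\,\norm{\bG\bz}_2\quad\text{for all }\bz\in\R^d .
\]
Necessarily $\gamma\le1$. Stacking copies of a $\gamma$-frame gives another $\gamma$-frame.

To obtain the first condition exactly, we use a small list $\mathcal U_d$ of signed permutation matrices. Each member is a cyclic shift of the coordinates, followed by multiplication of the coordinates by the first $d$ entries of a row of the Sylvester--Hadamard matrix of order $2^{\lceil\log_2d\rceil}$. The list contains $\bI_d$ and has at most $2d^2$ members. For every $\bg\in\R^d$,
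\begin{equation}\label{eq:sym}
\frac1{|\mathcal U_d|}\sum_{\bU\in\mathcal U_d}(\bU\bg)(\bU\bg)^\top=\frac{\norm{\bg}_2^2}{d}\,\bI_d ,
\end{equation}
because the signs cancel the off-diagonal entries and the shifts average the diagonal.

The following lemma adapts two standard ways of embedding Euclidean space into $L_1$: limited independence (see \cite{LLR}) and random sampling (see \cite{FLM,IS}).

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item[(i)] For fixed $\gamma<\gamma_\infty$, a $\gamma$-frame with $d$ columns and entries of magnitude $O(1)$ can be computed deterministically in time polynomial in $d$.
\item[(ii)] Given $d$ and a rational $\epsilon\in(0,1/2)$, a randomized algorithm outputs a matrix with $d$ columns that is a $(\gamma_d-\epsilon)$-frame with probability at least $0.9$. Its running time and the entries are polynomial in $d/\epsilon$.
\end{enumerate}
\end{lemma}

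\begin{proof}
(i) Let $k\ge2$, and let $\xi_{ij}$, for $i\in[d]$ and $j\in[k]$, be $k$-wise independent uniform signs. Evaluating a random polynomial of degree less than $k$ over a field of characteristic two realizes them on a uniform sample space of size $N\le(2kd)^k$. For each sample point, give $\bG$ the row $\bg$ with $g_i=\sum_j\xi_{ij}$. Then $\bG^\top\bG=kN\bI_d$. For a unit vector $\bz$,
\[
\frac{\norm{\bG\bz}_1}{\sqrt N\norm{\bG\bz}_2}=\E|\zeta|,
\qquad \zeta:=\sum_{i,j}\frac{z_i}{\sqrt k}\,\xi_{ij}.
\]
The squared coefficients of $\zeta$ sum to $1$, and each is at most $1/k$. The odd moments of $\zeta$ of order at most $k$ vanish, and for $2r\le k$,
\[
(2r-1)!!\left(1-\frac1k\binom r2\right)\le\E\zeta^{2r}\le(2r-1)!! .
\]
The upper bound is a termwise comparison with a Gaussian sum. The lower bound keeps only the terms in which $r$ distinct signs occur twice each.

Suppose that for every $k$ there were $d$ and $\bz$ with $\E|\zeta|<\gamma$. By the method of moments, these variables would converge in distribution to a standard Gaussian as $k\to\infty$. Their second moments equal $1$, so $\E|\zeta|\to\gamma_\infty>\gamma$, a contradiction. Hence some $k$ depending only on $\gamma$ works for all $d$ and $\bz$.

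(ii) Let $\delta=\epsilon/(4d)$, and draw $r=\lceil\delta^{-2}(d\ln(3/\delta)+2)\rceil$ independent uniform unit vectors $\bth_j$. The function $\frac1r\sum_j|\bth_j^\top\bz|$ is $1$-Lipschitz in $\bz$, and its expectation at a unit vector is $\gamma_d/\sqrt d$. Apply Hoeffding's inequality on a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. With probability at least $1-e^{-4}$, the function is at least $\gamma_d/\sqrt d-2\delta$ on the whole sphere.

Let $Q=\lceil d/\delta\rceil$. We only need integer vectors $\bg_j$ with $\norm{\bg_j/Q-\bth_j}_2\le\delta$. Except with probability $0.05$, these can be produced from polynomially many random bits, by normalizing and rounding discretized Gaussian vectors. Let the rows of $\bG$ be the vectors $\bU\bg_j$ with $\bU\in\mathcal U_d$ and $j\in[r]$. By \eqref{eq:sym}, $\bG^\top\bG$ is a multiple of $\bI_d$. For a unit vector $\bz$, each $\bU^\top\bz$ is a unit vector, so
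\[
\frac{\norm{\bG\bz}_1}{N}\ge Q\left(\frac{\gamma_d}{\sqrt d}-3\delta\right),
\qquad
\frac{\norm{\bG\bz}_2}{\sqrt N}\le\frac{Q(1+\delta)}{\sqrt d}.
\]
The quotient is at least $(\gamma_d-3\delta\sqrt d)/(1+\delta)\ge\gamma_d-\epsilon$.
\end{proof}

\subsection{Instances that stay bounded for large $\tau$}

Let $\bG\in\Z^{N\times d}$ be a $\gamma$-frame with $\bG^\top\bG=\sigma\bI_d$. Let $\be\in\Z^p$, let $\bC\in\Z^{p\times d}$ have $\bI_d$ as its first $d$ rows, and let $K,M,L$ be positive integers. All our hard instances have as feasible set the range of the map
\begin{equation}\label{eq:inst}
\bx(\bz):=\begin{bmatrix}\be+\bC\bz\\ K(M\one_N+\bG\bz)\\ K(M\one_N-\bG\bz)\\ L\end{bmatrix}\in\R^n,
\qquad \bz\in\R^d,\quad n=p+2N+1 .
\end{equation}
Substituting $z_i=x_i-e_i$, $i\in[d]$, into the last $n-d$ coordinates describes this set by an integer system in reduced form with nullity $d$.

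The two middle blocks consist of pairs of variables with a fixed sum, as in \cite{OY}. We use them through the identities
\begin{equation}\label{eq:pair}
|\alpha+t|+|\alpha-t|=2\max\{\alpha,|t|\},\qquad
(\alpha+t)^2+(\alpha-t)^2=2\alpha^2+2t^2\qquad(\alpha\ge0),
\end{equation}
the first of which is also central in \cite{Bha}. The large last coordinate makes the $L_2$ term vary slowly near $\bz=\mathbf 0$. The next proposition confines the optimal solutions to a ball whose radius does not depend on $K$ or $L$, so these two numbers can be chosen afterwards.

\begin{proposition}\label{prop:confine}
Let $\epsilon\in(0,1]$ and $\bar c:=\gamma/(1+\epsilon)\ge1/2$. Suppose that
\begin{equation}\label{eq:cond}
p+1\le2\epsilon N,\qquad \norm{\bC}_F^2+\norm{\be}_2^2\le2\epsilon K^2,\qquad L>20KMN .
\end{equation}
Then for every $\tau\in(0,\bar c\sqrt n\,]$ the instance \eqref{eq:inst} has an optimal solution, and every optimal solution $\bx(\bz)$ satisfies $\norm{\bz}_2\le Z:=16MN$.
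\end{proposition}

\begin{proof}
Write the first $n-1$ coordinates of $\bx(\bz)$ as $\bu=\bw+\bJ\bz$, and put $\bar\tau=\bar c\sqrt n$. By the frame property and \eqref{eq:cond},
\[
\norm{\bJ\bz}_1\ge2K\gamma\sqrt{N\sigma}\,\norm{\bz}_2,\qquad
\norm{\bJ\bz}_2^2\le2K^2\sigma(1+\epsilon)\norm{\bz}_2^2,\qquad
n\le2N(1+\epsilon).
\]
Hence $\norm{\bJ\bz}_1\ge\bar\tau\norm{\bJ\bz}_2$. Since $\norm{\bw}_1\le\sqrt n\norm{\bw}_2\le2\bar\tau\norm{\bw}_2$, it follows that
\[
\norm{\bu}_1\ge\bar\tau\norm{\bJ\bz}_2-\norm{\bw}_1\ge\bar\tau\bigl(\norm{\bu}_2-3\norm{\bw}_2\bigr).
\]
Up to an additive constant, the objective is
\[
g(\bz):=\norm{\bu}_1-\tau\left(\sqrt{L^2+\norm{\bu}_2^2}-L\right),
\]
and $g(\mathbf 0)\le\norm{\bw}_1\le2\bar\tau\norm{\bw}_2$. For $\alpha\ge0$ we have
\[
\alpha+L-\sqrt{\alpha^2+L^2}=\frac{2\alpha L}{\alpha+L+\sqrt{\alpha^2+L^2}}\ge\frac12\min\{\alpha,L\},
\]
an estimate also used in \cite{OY}. As $\tau\le\bar\tau$, we obtain
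\[
g(\bz)\ge\bar\tau\left(\tfrac12\min\{\norm{\bu}_2,L\}-3\norm{\bw}_2\right).
\]
Now $\norm{\bw}_2^2=\norm{\be}_2^2+2NK^2M^2\le(2KMN)^2$, so $L>10\norm{\bw}_2$. Thus $g(\bz)\le g(\mathbf 0)$ forces $\norm{\bu}_2\le10\norm{\bw}_2$, and then
\[
\sqrt2\,K\norm{\bz}_2\le\norm{\bJ\bz}_2\le11\norm{\bw}_2\le22KMN .
\]
The nonempty closed set $\{\bz:g(\bz)\le g(\mathbf 0)\}$ therefore lies in the ball of radius $Z$, which proves both claims.
\end{proof}

\subsection{NP-hardness when $\tau\le(\gamma_\infty+n^{-\delta})\sqrt n$}

We reduce from not-all-equal 3-SAT, which is NP-complete \cite{Scha}. An instance has $d$ Boolean variables and a list of clauses with three literals each. An assignment is \emph{valid} if every clause has both a true and a false literal. We identify assignments with vectors $\bz\in\{\pm1\}^d$ and literals with the forms $\pm z_i$. Let $\bH\in\Z^{r\times d}$ consist of $\bI_d$ followed by one row for each clause, namely the sum of its three literals. Then $\bz\in\R^d$ is a valid assignment if and only if $\bH\bz\in\{\pm1\}^r$.

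Take $\epsilon\in(0,1]$ and a $\gamma$-frame $\bG\in\Z^{N\times d}$ with $\bar c=\gamma/(1+\epsilon)\ge1/2$ and $2r+1\le2\epsilon N$. Let $M$ be the largest $L_1$ norm of a row of $\bG$, let $Z=16MN$, and set
\begin{equation}\label{eq:nae}
\bC=\begin{bmatrix}\bH\\-\bH\end{bmatrix},\quad \be=\one_{2r},\quad
K=\left\lceil\frac{10r}{\epsilon}\right\rceil,\quad q^*=2r+2K^2\sigma d,\quad L=3nZq^* .
\end{equation}
None of these choices involves $\tau$.

\begin{proposition}\label{prop:nae}
For every $\tau\in(0,\bar c\sqrt n\,]$, the instance given by \eqref{eq:inst} and \eqref{eq:nae} has an optimal solution. If a valid assignment exists, then the optimal solutions are exactly the points $\bx(\bz)$ for which $\bz$ is a valid assignment.
\end{proposition}

\begin{proof}
We have $\norm{\bC}_F^2+\norm{\be}_2^2\le20r\le2\epsilon K^2$ and $L\ge96K^2MN$, so Proposition \ref{prop:confine} applies. Let $P=\{\bz:\norm{\bH\bz}_\infty\le1\}\subseteq[-1,1]^d$ and $\Lambda=L+2r+2KMN$. On $P$ we have $\norm{\bG\bz}_\infty\le M$, so \eqref{eq:pair} gives
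\[
\norm{\bx(\bz)}_1=\Lambda\ \text{ for }\bz\in P,\qquad
\norm{\bx(\bz)}_1\ge\Lambda+2(\norm{\bH\bz}_\infty-1)\ \text{ for all }\bz .
\]
It also gives
\[
\norm{\bx(\bz)}_2^2=\norm{\bx(\mathbf 0)}_2^2+q(\bz),\qquad
q(\bz):=2\norm{\bH\bz}_2^2+2K^2\sigma\norm{\bz}_2^2 .
\]
On $P$ we have $q\le q^*$, with equality exactly at the valid assignments.

Let $\bx(\bz)$ be optimal, and suppose that $t:=\norm{\bH\bz}_\infty>1$. Then $\bz/t\in P$, and $t\le3Z$ by Proposition \ref{prop:confine}. Every feasible point has Euclidean norm at least $L$, so
\[
\norm{\bx(\bz)}_2-\norm{\bx(\bz/t)}_2\le\frac{(t^2-1)\,q(\bz/t)}{2L}\le(t-1)\frac{3Zq^*}{L}=\frac{t-1}{n}.
\]
Since $\tau\le n$, we get $f_\tau(\bx(\bz))-f_\tau(\bx(\bz/t))\ge2(t-1)-(t-1)>0$, contradicting optimality. Hence $\bz\in P$. The $L_1$ term is constant on $P$, so the optimal solutions correspond exactly to the maximizers of $q$ over $P$, and the claim follows.
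\end{proof}

It remains to insert the frames of Lemma \ref{lem:frame}.

\begin{theorem}\label{thm:hard}
Consider \eqref{CP} with $\tau=\tau_n$, where $(\tau_n)$ is any sequence of positive numbers.
\begin{enumerate}
\item[(i)] If $\limsup_n\tau_n/\sqrt n<\sqrt{2/\pi}$, then solving \eqref{CP} is strongly NP-hard, even on instances that have an optimal solution. In particular, this holds for every fixed $\tau>0$.
\item[(ii)] If $\tau_n\le(\sqrt{2/\pi}+n^{-\delta})\sqrt n$ for some $\delta>0$ and all large $n$, then solving \eqref{CP} is strongly NP-hard under randomized reductions. A polynomial-time algorithm would imply $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\gamma<\gamma_\infty$ and a rational $\epsilon\in(0,1]$ such that $\bar c=\gamma/(1+\epsilon)$ exceeds both $1/2$ and $\limsup_n\tau_n/\sqrt n$. Given a formula, compute a $\gamma$-frame by Lemma \ref{lem:frame}(i). Stack copies of it until $2r+1\le2\epsilon N$ and $n$ exceeds the constant beyond which $\tau_n\le\bar c\sqrt n$. The size of the instance and all numbers in \eqref{eq:nae} are polynomial in $r$. By Proposition \ref{prop:nae}, we can decide the formula by taking any optimal solution $\bx(\bz)$ and checking whether $\bz$ is a valid assignment.

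(ii) Take $\epsilon=1/(21d)$ and $\gamma=\gamma_d-\epsilon$, and use Lemma \ref{lem:frame}(ii). By Lemma \ref{lem:gamma},
\[
\bar c\ge\gamma_d-2\epsilon\ge\gamma_\infty+\epsilon .
\]
Stack copies until $2r+1\le2\epsilon N$, $n\ge\epsilon^{-1/\delta}$, and the hypothesis on $\tau_n$ applies. All sizes and entries remain polynomial in $r$, and $\tau_n\le\bar c\sqrt n$. Accept if the solver returns a point $\bx(\bz)$ with $\bz$ a valid assignment. A formula with no valid assignment is never accepted, and any other formula is accepted with probability at least $0.9$.
\end{proof}

The margin $n^{-\delta}$ in (ii) is essentially the largest possible. If $\tau_n\ge(\gamma_\infty+\eta_n)\sqrt n$ with $\eta_n=n^{-o(1)}$, and $\tau_n^2$ and $\eta_n$ are given rationals, then Theorem \ref{thm:alg} solves \eqref{CP} in time $2^{n^{o(1)}}$ times a polynomial in the input length. Hardness in that range would give randomized subexponential-time algorithms for all of NP.

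\section{Optimality of the Exponent above the Threshold}\label{sec:seth}

In this section, we show that the exponent in Theorem \ref{thm:alg} is optimal under SETH \cite{IP}. This hypothesis states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

The nullity $d$ must now be a constant, so we cannot spend one coordinate of $\bz$ on each Boolean variable. Instead, we store many variables in the residues of one integer, an idea that goes back to Stockmeyer and Meyer \cite{SM}. A single linear form with small coefficients can then read off all the residues that a clause needs.

\begin{lemma}\label{lem:crt}
Fix integers $d\ge2$ and $s\ge k\ge3$. Given a $k$-CNF formula with $v$ variables, one can compute an integer $V=\Theta(2^{(1+k/s)v/d})$, vectors $\ba_1,\dots,\ba_T\in\Z^d$ and sets $S_1,\dots,S_T\subseteq\Z\cap[-V,V]$, in time $Vv^{O(1)}$, with the following properties.
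\begin{enumerate}
\item[(a)] $T=O(1)$, $\norm{\ba_t}_1\le V$ for all $t$, and $\sum_t\ba_t\ba_t^\top=\mu\bI_d$ for a positive integer $\mu$.
\item[(b)] Each coordinate vector occurs as some $\ba_t$ with $S_t=\Z\cap[-V,V]$.
\item[(c)] The formula is satisfiable if and only if some $\bz\in\Z^d$ satisfies
\begin{equation}\label{eq:system}
\ba_t^\top\bz\in S_t\qquad\text{for all }t\in[T].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Split the variables into $ds$ blocks of at most $\beta=\lceil v/(ds)\rceil$ variables. For $j\in[ds]$, choose a prime $m_j\in(2^{\beta+j-1},2^{\beta+j})$, which exists by Bertrand's postulate. Put $Q=2^{\beta+ds}$ and $V=kQ^{s+k}$. A vector $\bz\in\Z^d$ encodes the assignment whose $j$-th block consists of the lowest bits of $z_{\lceil j/s\rceil}\bmod m_j$. Each coordinate of $\bz$ serves $s$ blocks. By the Chinese remainder theorem, every assignment is therefore encoded by some $\bz\in\{0,\dots,Q^s\}^d$.

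For each $k$-element set $I\subseteq[ds]$, let $m_I=\prod_{j\in I}m_j$ and define $\ba_I$ by
\[
\ba_I^\top\bz=\sum_{j\in I}\frac{m_I}{m_j}\,z_{\lceil j/s\rceil}.
\]
For $j\in I$, this integer is congruent modulo $m_j$ to $z_{\lceil j/s\rceil}$ times the invertible constant $m_I/m_j$. Hence its value determines the encoded assignment on all blocks in $I$. Let $S_I$ be the set of integers in $[-V,V]$ for which the assignment so decoded satisfies every clause whose variables lie in these blocks.

Start with the pairs $(\ba_I,S_I)$ and add the $d$ coordinate vectors. Then, for each vector $\ba$ listed so far, add $\bU\ba$ for all members $\bU\ne\bI_d$ of $\mathcal U_d$. Give every added vector the set $\Z\cap[-V,V]$. All vectors have $L_1$ norm at most $kQ^k$. Now (a) follows from \eqref{eq:sym}, and (b) and the time bound hold by construction.

If $\bz\in\{0,\dots,Q^s\}^d$ encodes a satisfying assignment, then $|\ba_t^\top\bz|\le V$ for all $t$, and \eqref{eq:system} holds. Conversely, each clause involves at most $k$ blocks, so every integer solution of \eqref{eq:system} encodes a satisfying assignment.
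\end{proof}

Next we express membership in a finite set through a sum of absolute values minus a square. In the reduction, the $L_1$ term will supply the absolute values and the $L_2$ term will supply the square.

\begin{lemma}\label{lem:interp}
Let $W$ be a positive integer and let $S=\{y_1<\dots<y_r\}\subseteq\Z\cap[-W,W]$ be nonempty. Put $y_0=-4W-y_1$ and $y_{r+1}=4W-y_r$. There is a constant $\kappa$ such that
\[
\psi(y):=\sum_{j=1}^r(y_{j+1}-y_{j-1})\,|y-y_j|-2y^2-\kappa
\]
vanishes on $S$ and satisfies $\psi(y)\ge\dist(y,S)$ for $|y|\le W$.
\end{lemma}

\begin{proof}
Note that $y_0\le-3W$ and $y_{r+1}\ge3W$. For $0\le j\le r$, the slope of the sum on $[y_j,y_{j+1}]$ telescopes to
\[
(y_{j+1}+y_j-y_1-y_0)-(y_{r+1}+y_r-y_{j+1}-y_j)=2(y_j+y_{j+1}).
\]
This is the slope of the chord of $2y^2$ over the same interval. For a suitable $\kappa$ we therefore have $\psi(y)=2(y-y_j)(y_{j+1}-y)$ on each such interval. If $|y|\le W$, one of the last two factors equals $\dist(y,S)$ and the other is at least $1/2$.
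\end{proof}

Call a sequence $(\tau_n)$ \emph{$d$-admissible} if $1/n\le\tau_n\le c\sqrt n$ for some constant $c<\gamma_d$ and all large $n$, and if $\tau_n$ can be computed to $l$ binary places in time polynomial in $l+\log n$. Examples are $\tau_n=1$, $\tau_n=\gamma_\infty\sqrt n$, and $\tau_n=c\sqrt n$ for rational $c\in(0,\gamma_d)$.

\begin{proposition}\label{prop:fine}
Fix $d,k,s$ as in Lemma \ref{lem:crt} and a $d$-admissible sequence $(\tau_n)$. Suppose that $v$ is sufficiently large and that all sets $S_t$ are nonempty. In time $Vv^{O(1)}$ one can construct an instance \eqref{eq:inst} in reduced form, with $n=\Theta(V)$ and integer entries of magnitude at most $n^{100}$, that has an optimal solution for $\tau=\tau_n$. If \eqref{eq:system} has an integer solution and $\bx(\bz^*)$ is optimal, then rounding $\bz^*$ to the nearest integer vector gives a solution of \eqref{eq:system}.
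\end{proposition}

\begin{proof}
We first choose the parameters. By Lemma \ref{lem:frame}(ii), we may fix a rational $\epsilon\in(0,1]$ and a $\gamma$-frame of constant size with $\bar c=\gamma/(1+\epsilon)\ge\max\{c,1/2\}$, where $c$ is the constant in the definition of admissibility. Let $p=2d+\sum_t|S_t|$. Obtain $\bG$ by stacking the fewest copies of the frame for which $p+1\le2\epsilon N$. This determines $n=\Theta(V)$, with $n\ge V$, and hence $\tau$. Let $M$ be $V$ times the largest $L_1$ norm of a row of $\bG$, and put $Z=16MN$ and $W=VZ$.

The entries of $\be+\bC\bz$ are $Z+z_i$ for $i\in[d]$, then $Z-z_i$ for $i\in[d]$, and then, for each $t$, the forms
\[
(y_{j+1}-y_{j-1})(\ba_t^\top\bz-y_j),\qquad 1\le j\le|S_t|.
\]
Here the $y_j$ come from Lemma \ref{lem:interp} applied to $S_t$ and $W$. Let $\psi_t$ be the corresponding function, let $\Psi(\bz)=\sum_t\psi_t(\ba_t^\top\bz)$, and let $\mathcal B=\{\bz:\norm{\bz}_2\le Z\}$. On $\mathcal B$ we have $|\ba_t^\top\bz|\le W$, so
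\begin{equation}\label{eq:Psi}
\Psi(\bz)\ge\sum_t\dist(\ba_t^\top\bz,S_t)\qquad(\bz\in\mathcal B).
\end{equation}

The numbers $N,M,\sigma$ are $O(V)$, the numbers $\mu,Z$ are $O(V^2)$, and $W=O(V^3)$. The entries of $\bC$, and those of $\be+\bC\bz$ for $\bz\in\mathcal B$, are $O(V^6)$. Thus, for large $v$, the number $Y:=V^7$ is an upper bound for each of
\[
20,\quad 1/\tau,\quad 1/\epsilon,\quad \sigma,\quad \mu,\quad N,\quad M,\quad Z,\quad
\norm{\bC}_F,\quad \max_{\bz\in\mathcal B}\norm{\be+\bC\bz}_2 .
\]
Set $K=Y^7$ and $L_0=\tau K^2\sigma/(2\mu)$, and compute an integer $L\in[L_0,L_0+2]$. Then
\begin{equation}\label{eq:L}
L\ge\frac{K^2}{2Y^2},\qquad \frac{\tau}{L}\le\frac{2Y}{K^2}.
\end{equation}
Conditions \eqref{eq:cond} hold, because $2Y^2\le2\epsilon K^2$ and $L\ge KY^5/2>20KY^2$. By Proposition \ref{prop:confine}, an optimal solution exists and every optimal $\bz^*$ lies in $\mathcal B$. We have $L=O(V^{99.5})$, and all other entries of the system are $O(V^{51})$. This gives the claimed bounds on the entries and the running time.

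We now evaluate the two norms on $\mathcal B$. By \eqref{eq:pair}, Lemma \ref{lem:interp} and Lemma \ref{lem:crt}(a), there is a constant $\kappa_1$ such that
\begin{equation}\label{eq:l1}
\norm{\bx(\bz)}_1\ge\kappa_1+2\mu\norm{\bz}_2^2+\Psi(\bz)\qquad(\bz\in\mathcal B),
\end{equation}
with equality when $\norm{\bz}_\infty\le V$, since then $\norm{\bG\bz}_\infty\le M$. For the $L_2$ term, write $\norm{\bx(\bz)}_2^2=L^2+\Delta$, where
\[
\Delta=2NK^2M^2+2K^2\sigma\norm{\bz}_2^2+\norm{\be+\bC\bz}_2^2\le5Y^3K^2 .
\]
By Taylor's theorem, $\sqrt{L^2+\Delta}$ differs from $L+\Delta/(2L)$ by at most $\Delta^2/(8L^3)$. Also, $\tau K^2\sigma/L=2\mu L_0/L$ differs from $2\mu$ by at most $4\mu/L$. With $\kappa_2=\tau L+\tau NK^2M^2/L$, the bounds \eqref{eq:L} therefore give
\begin{equation}\label{eq:l2}
\begin{split}
\Bigl|\,\tau\norm{\bx(\bz)}_2-\kappa_2-2\mu\norm{\bz}_2^2\,\Bigr|
&\le\frac{4\mu Z^2}{L}+\frac{\tau Y^2}{2L}+\frac{\tau\Delta^2}{8L^3}\\
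&\le\frac{8Y^5+Y^3+25Y^{11}}{K^2}\le\frac{26}{Y^3}\le\frac1{10V}.
\end{split}
\end{equation}

Suppose that $\bz^\circ\in\Z^d$ solves \eqref{eq:system}. Then $\Psi(\bz^\circ)=0$ and $\norm{\bz^\circ}_\infty\le V$. Since $M\ge V$ and $N\ge d$, we have $\bz^\circ\in\mathcal B$. The quadratic terms in \eqref{eq:l1} and \eqref{eq:l2} cancel, so for any optimal $\bz^*$,
\[
\kappa_1-\kappa_2+\Psi(\bz^*)-\frac1{10V}\le f_\tau(\bx(\bz^*))\le f_\tau(\bx(\bz^\circ))\le\kappa_1-\kappa_2+\frac1{10V}.
\]
By \eqref{eq:Psi}, each $\ba_t^\top\bz^*$ is within $1/(5V)$ of $S_t$. In particular, by Lemma \ref{lem:crt}(b), the rounded vector $\hat\bz$ satisfies $\norm{\hat\bz-\bz^*}_\infty\le1/(5V)$. Hence
\[
\dist(\ba_t^\top\hat\bz,S_t)\le\frac{\norm{\ba_t}_1+1}{5V}<1\qquad\text{for all }t .
\]
These distances are integers, so they all vanish.
\end{proof}

The lower bound follows by taking $s$ large compared with $k$.

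\begin{theorem}\label{thm:seth}
Assume SETH. Let $d\ge2$ and $\delta>0$, and let $(\tau_n)$ be $d$-admissible. No algorithm solves \eqref{CP} with $\tau=\tau_n$ in time $O(n^{d-\delta})$, even on instances in reduced form that have nullity $d$, integer entries of magnitude at most $n^{100}$, and an optimal solution. In particular, this applies to $\tau=1$ with any $d\ge2$, and to $\tau=c\sqrt n$ with $d=D(c)$ for every rational $c\in(\gamma_\infty,\gamma_2)$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists; we may assume $\delta\le1$. Given $k\ge3$, fix $s\ge kd/\delta$ and apply Lemma \ref{lem:crt} to a $k$-CNF formula. If some $S_t$ is empty, the formula is unsatisfiable. Otherwise, solve the instance of Proposition \ref{prop:fine}, round the solution, and test \eqref{eq:system}. This decides satisfiability. Since $n=O(2^{(1+\delta/d)v/d})$, the total time is at most
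\[
n^{d-\delta}\,v^{O(1)}\le 2^{(1-\delta^2/d^2)v}\,v^{O(1)} .
\]
The constant $\delta^2/d^2$ does not depend on $k$, which contradicts SETH. For the last claim, if $\gamma_\infty<c<\gamma_2$, then $D(c)\ge2$ and $c<\gamma_{D(c)}$.
\end{proof}

The upper and lower bounds match on the same class of inputs. On instances in reduced form with $O(\log n)$-bit integer entries, the algorithm of Theorem \ref{thm:alg} needs no initial elimination and handles only $O(\log n)$-bit numbers, so it runs in time $n^{D(c)}(\log n)^{O(1)}$. For $c\ge\gamma_2$ we have $D(c)=1$, which is optimal because a solution has $n$ entries. For $d\ge3$, Theorem \ref{thm:seth} also holds when $\bA$ is written out in full, since this adds only $O(n^2)$ steps to the reduction.

The same reduction gives deterministic evidence of hardness at the threshold itself. The sequence $\tau_n=\sqrt{2n/\pi}$ is $d$-admissible for every $d$. Taking $k=s=3$, an algorithm with running time $O(n^a)$, $a\ge2$, would decide 3-SAT in time $2^{2av/d}v^{O(1)}$ for every $d$. This would contradict even the ordinary exponential time hypothesis \cite{IP}.

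\section{Concluding Remarks}

We have shown that the range $0<\tau<\sqrt2$ in the theorem of Ouyang and Yates extends to $0<\tau\le c\sqrt n$ for every $c<\sqrt{2/\pi}$, and to no $c>\sqrt{2/\pi}$ unless $\mathrm P=\mathrm{NP}$. This separates \eqref{CP} from its nonnegative version, whose hard instances in \cite{OY} work for all $\tau$. The threshold lies far above the weights used in sparse recovery, and the problem becomes tractable there only because instances of large nullity are unbounded. For the usual weight $\tau=1$, our results give strong NP-hardness and show that, under SETH, vertex enumeration has the optimal exponent for every fixed nullity.

Our polynomial-time reduction at $\tau=\sqrt{2n/\pi}$ is randomized, and we have not derandomized it. Randomness enters only through Lemma \ref{lem:frame}(ii). A deterministic construction of $(\gamma_d-\epsilon)$-frames with polynomially bounded entries, in time polynomial in $d/\epsilon$, would give ordinary strong NP-hardness in the whole range of Theorem \ref{thm:hard}(ii).

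\end{document}
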